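# Trading Dimensions for the Class-Prior in Positive-Unlabeled Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared-loss mutual information (SMI) can be maximized from *positive and unlabeled* (PU) data without knowing the class-prior. For Shannon's mutual information (MI), however, the best representation depends on the prior. In this paper, we ask how many additional dimensions make up for not knowing it. For any distribution, any class of maps, and any even $k$, we select $k$ maps without the prior so that their concatenation is within $k/(2^k-1)$ bits of the best single map, *for all priors simultaneously*. We prove that exponential decay is optimal, even for linear dimension reduction. We also determine the corresponding rates for other losses. SMI is the only measure arising from a symmetric loss that needs no additional dimensions, some losses need a constant factor, and for classification accuracy the optimal gap is $\Theta(k^{-2})$.

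## 1 Introduction

In many applications, one class is recorded and the other is not. A disease registry, for example, lists confirmed patients, whereas a population survey mixes healthy people with undiagnosed ones. Learning from such PU data usually requires the class-prior (Elkan and Noto, 2008; Kiryo et al., 2017). The prior is identifiable only under additional assumptions, and even then its estimation can be arbitrarily slow (Blanchard et al., 2010). In high dimensions, it is commonly estimated after reducing the dimension (Jain et al., 2016; Garg et al., 2021). The representation must therefore be chosen before the prior is available.

Sakai et al. (2017) resolved this circularity for SMI. They showed that the prior enters SMI only as a factor, and proposed *PU representation learning* (PURL), which maximizes the remaining term. Relatedly, Sechidis and Brown (2018) studied when treating unlabeled data as negative preserves tests and rankings of features.

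If the model contains a sufficient representation, that representation maximizes every information measure. Otherwise, the choice of measure matters: SMI corresponds to the squared loss, while MI corresponds to the logarithmic loss. To our knowledge, no earlier result bounds the MI lost by choosing from a general class of representations without the prior.

The goal of this paper is to answer the following question: *how much wider must a representation learned without the prior be, in order to match the best one learned with it?* Two obvious approaches do poorly. Maximizing SMI over $k$ times as many dimensions can leave a constant gap for every $k$. Concatenating the MI maximizers for a fixed grid of $k$ priors can leave a gap of order $k^{-2}$. We show that the optimal gap is $e^{-\Theta(k)}$.

Our analysis uses three known ideas: the integral representation of information measures (Reid and Williamson, 2011), the ROC convex hull (Provost and Fawcett, 2001), and greedy coverage (Nemhauser et al., 1978). The hull is the Blackwell supremum, which de Oliveira et al. (2021) used to aggregate signals with unknown correlation. Replacing knowledge of a prior by extra resources goes back to Bulow and Klemperer (1996), and Immorlica et al. (2026) gave a result of this kind for learners who cannot see the source of a signal. Krause et al. (2008) used extra features to serve several submodular objectives at once, but MI is not submodular in general.

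We make the following contributions:

- We characterize the information measures that need no additional dimensions. We then give a prior-free method for MI with an exponentially small gap, together with a finite-sample guarantee that needs no identifiability assumption (Section 3).
- We determine the optimal rate for a broad family of losses. The lower bounds hold for randomized linear dimension reduction (Section 4).
- We show by explicit examples that the two approaches above fail to attain this rate (Section 5).

## 2 Information Measures

In this section, we review information measures and express them in terms of PU data.

Let $x\in\mathbb R^d$ be an input and $y\in\{\pm1\}$ its label. Let $P$ be the law of $x$ given $y=+1$, and $U$ the marginal law of $x$. We call $\theta\in(0,1)$ a *compatible* prior if $\theta P\le U$ as measures, and we assume that one exists. Each compatible prior defines a joint law of $(x,y)$, and all of these laws generate the same PU data.

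For a measurable map $v$, let $s_v:=\mathbb E_U[\,dP/dU\mid v(x)]$ be the density ratio of $v(x)$. Then $p(y=+1\mid v(x))=\theta s_v$. For a continuous convex function $F$ on $[0,1]$, define

$$I_\theta(v):=\mathbb E_U F(\theta s_v)-F(\theta).$$

This is the reduction in Bayes risk obtained by observing $v(x)$, for a loss whose conditional Bayes risk is $-F$ (DeGroot, 1962). The main examples are as follows:

- $F(\eta)=\eta\log\eta+(1-\eta)\log(1-\eta)$ gives MI in nats, written $\mathrm{MI}_\theta(v)$.
- $F(\eta)=\eta^2/2$ gives $\theta(1-\theta)$ times SMI.
- $F(\eta)=\max\{\eta,1-\eta\}$ gives the gain in Bayes accuracy.

Write $a_+:=\max\{a,0\}$. The *gain curve* of $v$ is

$$G_v(t):=\mathbb E_U(s_v-t)_+-(1-t)_+=\max_{A\in\sigma(v)}\{P(A)-tU(A)\}-(1-t)_+,\qquad t>0. \tag{1}$$

It encodes the ROC curve of $P$ against $U$ and does not involve the prior. If $F''$ has a density $w$ on $(0,1)$, Taylor's formula at $\theta$ with integral remainder gives

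$$I_\theta(v)=\theta^2\int_0^{1/\theta}w(\theta t)\,G_v(t)\,dt. \tag{2}$$

Since $0\le s_v\le1/\theta$ and $\mathbb E_Us_v=1$, Jensen's inequality and the chord bound for $s\mapsto(s-t)_+$ give

$$0\le G_v(t)\le\min\{t,(1-\theta t)_+\}. \tag{3}$$

Finally, the second form in Eq. (1) shows that a concatenation $V=(v_1,\dots,v_k)$ satisfies

$$G_V\ge\max_i G_{v_i}. \tag{4}$$

## 3 Information Maximization without the Class-Prior

In this section, we formulate the problem and develop our method.

### 3.1 Regret

Let $\mathcal V$ be a class of maps, such as the linear maps or the neural networks from $\mathbb R^d$ to $\mathbb R^m$. We call $V\in\mathcal V^k$ a representation of *width* $k$. We compare it with the best single map for the true prior:

$$\mathrm{Reg}_\theta(V):=\sup_{v\in\mathcal V}I_\theta(v)-I_\theta(V),\qquad R_k(F):=\sup_{P,U,\mathcal V}\ \inf_{V\in\mathcal V^k}\ \sup_{\theta\text{ compatible}}\big(\mathrm{Reg}_\theta(V)\big)_+ .$$

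The result of Sakai et al. (2017) implies $R_1=0$ for SMI. This property is exceptional (see Appendix A for the proof):

**Theorem 1.** *Suppose that $F$ is not affine. Then $R_1(F)=0$ if and only if $F''(\eta)=C\eta^{\alpha-1}$ for some $C>0$ and $\alpha>-1$. If in addition $F(\eta)=F(1-\eta)$, then $F$ is quadratic and $I_\theta$ is proportional to SMI.*

Zimmermann (2019) characterized the impurity functions that are insensitive to class weighting. There the two class-conditional laws are fixed, whereas here $P$ and $U$ are fixed.

### 3.2 Greedy Selection

By Eq. (2), changing the prior only reweights the gain curves. The following lemma shows that $q$ greedy choices fully compensate for a weight that is wrong by a factor of $q$.

**Lemma 2.** *Let $\nu$ be a measure, and let $\mathcal G$ be a family of nonnegative measurable functions with $\sup_{g\in\mathcal G}\int g\,d\nu<\infty$. Set $M_0=0$. For $i=1,\dots,q$, let $g_i\in\mathcal G$ maximize $\int(g-M_{i-1})_+d\nu$ up to an error $\varepsilon\ge0$, and set $M_i=\max\{M_{i-1},g_i\}$. Then, for every $g\in\mathcal G$, every $b>0$, and every measurable $\rho$ with $b/q\le\rho\le b$,*

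$$\int M_q\,\rho\,d\nu\ \ge\ \int g\,\rho\,d\nu-b\varepsilon .$$

*Proof.* Let $A=\int(g-M_q)_+d\nu$ and $B=\int(M_q-g)_+d\nu$. The first step gives $\int M_1d\nu\ge\int g\,d\nu-\varepsilon$. Each later step could have chosen $g$, so it adds at least $A-\varepsilon$. Hence

$$B-A=\int(M_q-g)\,d\nu\ge(q-1)A-q\varepsilon .$$

It follows that $\int(g-M_q)\rho\,d\nu\le bA-(b/q)B\le b\varepsilon$. ∎

### 3.3 MI Maximization

For MI, the weight in Eq. (2) is proportional to $1/(t(1-\theta t))$. Up to a factor of two, it depends only on the order of magnitude of $1-\theta T$, where $T$ is the right end of the support of the curves. We therefore select one greedy pair for each order of magnitude. Let $\omega_\lambda(u):=1/(u(1-\lambda u))$.

> **Algorithm 1: Prior-Free MI Maximization**
>
> **Require:** an even width $k$ and curves $\{\widehat G_v\}_{v\in\mathcal V}$.
>
> 1. Set $T\leftarrow\sup\big(\{1\}\cup\{t:\widehat G_v(t)>0\text{ for some }v\}\big)$ and $g_v(u)\leftarrow\widehat G_v(Tu)$.
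> 2. For $j=1,\dots,k/2$, set $\lambda_j\leftarrow1-2\cdot4^{-j}$ and
>    - $v_{2j-1}\leftarrow\arg\max_v\int_0^1g_v\,\omega_{\lambda_j}\,du$,
>    - $v_{2j}\leftarrow\arg\max_v\int_0^1(g_v-g_{v_{2j-1}})_+\,\omega_{\lambda_j}\,du$.
> 3. **Return** $V=(v_1,\dots,v_k)$.

Each maximization may be solved up to an error $\varepsilon\ge0$. Note that $1/T$ serves only as an upper bound on the prior, and may be far from it. The following theorem is our main guarantee (see Appendix B for the proof):

**Theorem 3.** *Run Algorithm 1 with $\widehat G_v=G_v$. Then, for every compatible prior $\theta$,*

$$\mathrm{MI}_\theta(V)\ \ge\ \sup_{v\in\mathcal V}\mathrm{MI}_\theta(v)-\frac{\theta\,k\log2}{2^k-1}-2\theta\varepsilon .$$

*The middle term can be dropped if $\theta s_v\le1-2^{-k}$ almost surely for every $v\in\mathcal V$.*

For example, if no single map yields a posterior above $3/4$, then two maps chosen without the prior are at least as informative as any one map chosen with it. Ten maps suffice for posteriors up to $0.999$.

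### 3.4 Convergence Analysis

Let $\widehat P$ and $\widehat U$ be the empirical measures of $n_{\mathrm P}$ positive and $n_{\mathrm U}$ unlabeled i.i.d. samples. For each $v$, let $\mathcal A_v\subset\sigma(v)$ be a nonempty family of decision regions, such as the level sets of a density-ratio model on $v(x)$.

Suppose that $\mathcal A=\bigcup_v\mathcal A_v$ has VC dimension $D$ and satisfies the usual measurability conditions. By the VC inequality (Devroye and Lugosi, 2001), with probability at least $1-\zeta$,

$$\sup_{A\in\mathcal A}|\widehat P(A)-P(A)|\le\Delta_{\mathrm P},\qquad\sup_{A\in\mathcal A}|\widehat U(A)-U(A)|\le\Delta_{\mathrm U}. \tag{5}$$

Here $\Delta_{\mathrm P}=C_0\sqrt{(D+\log(2/\zeta))/n_{\mathrm P}}$ for a universal constant $C_0$, and $\Delta_{\mathrm U}$ is defined likewise. We use the pessimistic curves

$$\widehat G_v(t):=\big(\psi_v(t)-(1-t)_+\big)_+,\qquad\psi_v(t):=\sup_{A\in\mathcal A_v}\{\widehat P(A)-t\widehat U(A)\}-\Delta_{\mathrm P}-t\Delta_{\mathrm U}. \tag{6}$$

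Let $G_v^*$ be given by Eq. (6) with the true $P,U$ and $\Delta_{\mathrm P}=\Delta_{\mathrm U}=0$. Let $\mathrm{MI}^*_\theta(v)$ be given by Eq. (2) with $G_v^*$ in place of $G_v$. It equals $\mathrm{MI}_\theta(v)$ whenever $\mathcal A_v$ contains the sets $\{s_v>t\}$. We then have the following result (see Appendix B for the proof):

**Theorem 4.** *Run Algorithm 1 with the curves (6). On the event (5), for every compatible prior $\theta$,*

$$\mathrm{MI}_\theta(V)\ \ge\ \sup_{v\in\mathcal V}\mathrm{MI}^*_\theta(v)-\frac{\theta\,k\log2}{2^k-1}-2\theta\varepsilon-2\delta\log\frac e\delta,$$

*where $\delta=\min\{1,\,2\theta\Delta_{\mathrm P}+2\Delta_{\mathrm U}\}$.*

Let $n=\min\{n_{\mathrm P},n_{\mathrm U}\}$. With $k\ge\frac12\log_2n$ and $\varepsilon\le n^{-1/2}$, the gap is $\mathcal O_p(\log n/\sqrt n)$. This nearly parametric rate holds even when the prior is not identifiable.

## 4 Optimal Rates

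In this section, we show that exponential decay is optimal, and we treat other losses.

We say that $F$ has *type* $(\alpha,\beta)$, where $\alpha,\beta>-1$, if $F''$ has a density $w$ satisfying

$$c_0\le\frac{w(\eta)}{\eta^{\alpha-1}(1-\eta)^{\beta-1}}\le Kc_0\qquad(0<\eta<1)$$

for some $c_0>0$ and $K\ge1$. This is the beta family of Buja et al. (2005), up to bounded factors. The squared and spherical losses have type $(1,1)$, the logarithmic loss has type $(0,0)$, and the exponential loss has type $(-\frac12,-\frac12)$. The regime is decided by $\beta$ alone (see Appendices C and D for the proof):

**Theorem 5.**

*(a) If $F$ has type $(\alpha,\beta)$ with $\beta\ge1$, then $R_k(F)=0$ for all $k\ge2\lceil K2^{|\beta-2|}\rceil$.*

*(b) If $F$ has type $(\alpha,\beta)$ with $\beta<1$, there are $c,C>0$, depending only on $F$, such that for all $k\ge1$,*

$$ce^{-Ck}\le R_k(F)\le Ce^{-ck}.$$

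*(c) If $F(\eta)=\max\{\eta,1-\eta\}$, then for all $k\ge1$,*

$$\frac1{512k^2}\le R_k(F)\le\frac2{k^2}.$$

In particular, no finite width removes the regret for MI entirely. The lower bounds need neither an artificial class of maps nor an unidentifiable prior (see Appendix D for the proof):

**Theorem 6.** *In case (b) or (c), let $r_k$ denote the stated lower bound. For all $m,k\ge1$, there is $d=\mathcal O(km)$ for which the following hold, with $\mathcal V$ the class of linear maps $\mathbb R^d\to\mathbb R^m$.*

*(i) There is a pair $(P,U)$ such that every random linear map $V:\mathbb R^d\to\mathbb R^{km}$ has $\mathbb E\,\mathrm{Reg}_\theta(V)\ge r_k$ for some compatible $\theta\in[\frac14,\frac12]$.*

*(ii) Take any sample sizes and any algorithm that computes such a map from PU samples. There is a joint law on which its expected regret is at least $r_k/2$, and for which the prior is identified by $\theta=\inf_{A:P(A)>0}U(A)/P(A)$.*

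For MI, width of order $\log n$ is thus necessary for any polynomial worst-case rate. Moreover, all posteriors in the construction for (i) are at most $1-2^{-\mathcal O(k)}$. The condition for zero regret in Theorem 3 is therefore also sharp, up to the constant in the exponent.

## 5 Illustration

In this section, we examine the two simpler approaches mentioned in Section 1.

**Widening PURL.** Let $y$ be uniform on $\{\pm1\}$. Let $x_0=y$ with probability $0.63$, and $x_0=0$ otherwise. Let $x_1,\dots,x_{k-1}$ be uniform signs, and let $x_k=\tau y\,x_1\cdots x_{k-1}$, where the sign $\tau$ is $-1$ with probability $0.1$. All these random choices are independent, and $\mathcal V$ consists of the single coordinates.

Any $k-1$ of $x_1,\dots,x_k$ are jointly independent of $(x_0,y)$. Hence $(x_1,\dots,x_k)$ has SMI $0.32$, while every other set of $k$ coordinates has SMI $0.315$. The SMI maximizer carries about $0.531$ bits, whereas $x_0$ alone carries $0.63$ bits. Its regret exceeds $0.09$ bits at every width.

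**Guessing the prior.** Fix any $\lambda_1,\dots,\lambda_k\in(0,1]$, and concatenate the MI maximizers for the priors $\lambda_i/T$. Choose an interval $[\lambda^-,\lambda^+]\subset[\frac12,1]$ of length $1/(4k+4)$ that contains no $\lambda_i$. Fix a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)$, and put

$$\chi(u)=u(1-\lambda^-u)(1-\lambda^+u)\varphi''(u),\qquad f_1=1,\qquad f_2=1-c\chi''.$$

For a small absolute constant $c>0$, both $f_i$ are densities on $[0,1]$ with mean $\frac12$.

Define $(P,U)$ as follows. Let $y$ be uniform, and let $x_1,x_2$ be conditionally independent given $y$. The density of $x_i$ is $2uf_i(u)$ given $y=+1$ and $2(1-u)f_i(u)$ given $y=-1$. Take $\mathcal V=\{x_1,x_2\}$, so that $s_{x_i}=2x_i$ and $T=2$. Repeated integration by parts gives

$$\begin{aligned}\mathrm{MI}_{\lambda/2}(x_2)-\mathrm{MI}_{\lambda/2}(x_1)&=-c\lambda\int_0^1\frac{\chi(u)}{u(1-\lambda u)}\,du\\&=2c\lambda(\lambda-\lambda^-)(\lambda^+-\lambda)\int_0^1\frac{\varphi(u)}{(1-\lambda u)^3}\,du .\end{aligned}$$

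Every guess therefore selects $x_1$, and the regret at the midpoint of the interval is $\Omega(k^{-2})$. This explains the second map of each pair in Algorithm 1: it may be optimal for none of the guessed priors, and it is selected for what it adds to the first.

## 6 Conclusions

In this paper, we determined how additional dimensions substitute for the class-prior in PU representation learning. For MI, width $\Theta(\log(1/\epsilon))$ is necessary and sufficient for regret $\epsilon$. Width one suffices for SMI, and classification accuracy requires $\Theta(\epsilon^{-1/2})$.

Our upper and lower bounds for MI differ by a constant factor in the exponent, and the exact constant remains open. The guarantees concern the information in the representation, and a final classifier still needs a prior. Like PURL, Algorithm 1 involves nonconvex optimization for most models. We have not studied its computational cost or empirical performance.

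## A Proof of Theorem 1

We first describe a family of distributions that is also used in Appendix D.

**The cell model.** Fix integers $m,J\ge1$. For $j=1,\dots,J$, fix an interval $[u_j-h_j,u_j+h_j]\subset[0,1]$ and a mass $\mu_j>0$, with $\sum_j\mu_j\le\frac12$. Let $x=(z,\xi)$, where $z\in\{0,1,\dots,mJ\}$ and $\xi\in\mathbb R^{mJ}$. Index the nonzero values of $z$ and the coordinates of $\xi$ by pairs $(j,l)$ with $j\le J$ and $l\le m$.

Under $U$, the vector $\xi$ is standard Gaussian and independent of $z$, and $z=(j,l)$ has probability $\mu_j/m$. Define

$$u(x)=\begin{cases}u_j+h_j\operatorname{sign}\xi_{jl},&z=(j,l),\\[2pt]\big(\tfrac12-\sum_j\mu_ju_j\big)\big/\big(1-\sum_j\mu_j\big),&z=0.\end{cases}$$

Then $0\le u\le1$ and $\mathbb E_Uu=\frac12$. Set $dP=2u\,dU$. Every $\theta=\lambda/2$ with $\lambda\in(0,1]$ is compatible, and its posterior is $\lambda u(x)$.

Let $e_j(x):=(z,\operatorname{sign}\xi_{j1},\dots,\operatorname{sign}\xi_{jm})$ and

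$$D_\lambda(u,h):=\tfrac12F(\lambda(u+h))+\tfrac12F(\lambda(u-h))-F(\lambda u).$$

Conditioning on $z$ gives

$$I_{\lambda/2}(e_j)=I_{\lambda/2}(z)+\mu_jD_\lambda(u_j,h_j). \tag{7}$$

**Sufficiency.** If $w(\eta)=C\eta^{\alpha-1}$, then Eqs. (2) and (3) give $I_\theta(v)=C\theta^{\alpha+1}\int_0^\infty t^{\alpha-1}G_v(t)\,dt$. A map that maximizes this integral up to $\varepsilon$ has regret at most $C\varepsilon$ for every compatible $\theta$.

**Necessity.** Assume $R_1(F)=0$. Take $m=1$, $J=2$, and $\mathcal V=\{e_1,e_2\}$, with arbitrary admissible $b=(u_1,h_1)$ and $b'=(u_2,h_2)$. Whatever the masses, one of the two maps must be optimal for all $\lambda$.

Suppose that $D_\lambda(b)D_1(b')>D_\lambda(b')D_1(b)$. Choose $\mu_1/\mu_2$ slightly larger than $D_\lambda(b')/D_\lambda(b)$. By Eq. (7), $e_1$ is strictly better at $\lambda$ and $e_2$ is strictly better at $1$, a contradiction. Exchanging $b$ and $b'$ rules out the opposite inequality, so equality always holds.

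Since $F$ is not affine, we can fix $b'$ with $D_1(b')>0$. Then $D_\lambda(b)=c(\lambda)D_1(b)$ for all $b$, where $c$ is continuous and $c(1)=1$. The identity $D_{\lambda\lambda'}(b)=D_\lambda(\lambda'b)$ gives $c(\lambda\lambda')=c(\lambda)c(\lambda')$. Thus $c(\lambda)=\lambda^{\alpha+1}$ for some real $\alpha$.

The continuous function $F(\lambda u)-\lambda^{\alpha+1}F(u)$ has vanishing second differences, so it is affine. Hence the measure $F''$ satisfies $F''(\lambda E)=\lambda^\alpha F''(E)$ for Borel $E\subset(0,1)$. The locally finite measure $\eta^{-\alpha}F''(d\eta)$ is therefore scale invariant, and so equals $C\,d\eta/\eta$. We have $C>0$ because $F$ is not affine, and $\alpha>-1$ because $F$ is bounded near $0$. Symmetry forces $\alpha=1$. ∎

## B Proofs of Theorems 3 and 4

Let

$$L_\theta(G):=\theta\int_0^{1/\theta}\frac{G(t)}{t(1-\theta t)}\,dt,$$

so that $\mathrm{MI}_\theta(v)=L_\theta(G_v)$. Both theorems follow from the next lemma.

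**Lemma 7.** *Suppose that $0\le\widehat G_v\le G_v$ and $g_v(u)\le1-u$ for all $v\in\mathcal V$ and $u\in(0,1)$. Then, for every $v\in\mathcal V$ and every compatible $\theta$,*

$$L_\theta(\widehat G_v)-\mathrm{MI}_\theta(V)\le2\theta\varepsilon+\frac{\theta k\log2}{2^k-1}\,\mathbf 1\{\theta T>1-2^{-k}\}.$$

*Proof.* By Eq. (3), $\lambda:=\theta T\le1$ and $g_v(u)\le Tu$. In particular, the integrals in Algorithm 1 are bounded uniformly in $v$. Let $M=\max_ig_{v_i}$. Eq. (4) and the substitution $t=Tu$ give

$$L_\theta(\widehat G_v)-\mathrm{MI}_\theta(V)\le\theta\int_0^1(g_v-M)\,\omega_\lambda\,du .$$

Let $a=2^{-k}$, and first suppose that $\lambda\le1-a$. Choose $j\le k/2$ with $4^{-j}\le1-\lambda\le4^{-j+1}$. The ratio

$$\rho(u)=\frac{\omega_\lambda(u)}{\omega_{\lambda_j}(u)}=\frac{1-\lambda_ju}{1-\lambda u}$$

is monotone, with $\rho(0)=1$ and $\rho(1)\in[\frac12,2]$. Its range therefore lies in $[\frac12,1]$ or in $[1,2]$. Lemma 2 with $q=2$, applied to the $j$th pair, yields $\int(g_v-M)\omega_\lambda\,du\le2\varepsilon$.

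Next, suppose that $\lambda>1-a$. Then $\omega_{1-a}\le\omega_\lambda\le\omega_1$. Applying the previous bound at $1-a$, and using $M\ge0$ and $0\le g_v\le1-u$, we obtain

$$\begin{aligned}\int_0^1(g_v-M)\,\omega_\lambda\,du&\le2\varepsilon+\int_0^1(1-u)(\omega_1-\omega_{1-a})\,du\\&=2\varepsilon+\int_0^1\frac{a\,du}{1-(1-a)u}=2\varepsilon+\frac{k\log2}{2^k-1}.\qquad∎\end{aligned}$$

*Proof of Theorem 3.* Here $T=\sup_v\operatorname{ess\,sup}s_v$. Hence $(s_v-Tu)_+\le(1-u)s_v$, and so $g_v(u)\le1-u$. Lemma 7 gives both claims. ∎

*Proof of Theorem 4.* On the event (5),

$$G_v^*(t)-2\Delta_{\mathrm P}-2t\Delta_{\mathrm U}\le\widehat G_v(t)\le G_v^*(t)\le G_v(t).$$

The function $\psi_v$ is convex and continuous, with $\psi_v(0)\le1$. For $t>T\ge1$ we have $\psi_v(t)\le0$, so $\psi_v(T)\le0$. Convexity gives $g_v(u)\le(\psi_v(Tu))_+\le1-u$, and Lemma 7 applies.

It remains to compare $L_\theta(\widehat G_v)$ with $\mathrm{MI}_\theta^*(v)=L_\theta(G_v^*)$. By the display above and Eq. (3), for $\eta\in(0,1)$,

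$$\theta\,(G_v^*-\widehat G_v)(\eta/\theta)\le\min\{\delta,\eta,1-\eta\}.$$

Substituting $\eta=\theta t$, we conclude that

$$L_\theta(G_v^*)-L_\theta(\widehat G_v)\le\int_0^1\frac{\min\{\delta,\eta,1-\eta\}}{\eta(1-\eta)}\,d\eta\le2\int_0^1\frac{\min\{\delta,\eta\}}{\eta}\,d\eta=2\delta\log\frac e\delta.\qquad∎$$

## C Proof of the Upper Bounds in Theorem 5

Let $T=\sup_v\operatorname{ess\,sup}s_v$, $g_v(u)=G_v(Tu)$, and $\lambda=\theta T\le1$. For $V=(v_1,\dots,v_k)$, let $M=\max_ig_{v_i}$. In cases (a) and (b), Eqs. (2) and (4) give

$$I_\theta(v)-I_\theta(V)\le\int_0^1(g_v-M)\,\theta\lambda\,w(\lambda u)\,du. \tag{8}$$

Since $g_v(u)\le Tu$ and $\alpha>-1$, the integrability condition of Lemma 2 holds for all measures used below. Also $\theta\lambda^\alpha\le\lambda^{\alpha+1}\le1$. Hence the constants $b$ below are bounded in terms of $F$ alone, and we may let $\varepsilon\to0$ uniformly in $\theta$.

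**Case (a).** Let $p=\beta-1\ge0$ and $q=\lceil K2^{|p-1|}\rceil$. Select $q$ maps greedily for each of

$$d\nu_1=u^{\alpha-1}du,\qquad d\nu_2=u^{\alpha-1}(1-u)^pdu .$$

Write $1-\lambda u=(1-\lambda)+\lambda(1-u)$. For $A\ge0$ and $B>0$, the ratio $(A+B)^p/(A^p+B^p)$ lies between $1$ and $2^{p-1}$, where $0^0=1$. Therefore

$$\theta\lambda\,w(\lambda u)\,du=\rho(u)\big[(1-\lambda)^pd\nu_1+\lambda^pd\nu_2\big]$$

with $b/q\le\rho\le b$ for some $b$. Applying Lemma 2 to each measure bounds Eq. (8) by $2b\varepsilon$. Thus $R_{2q}(F)=0$.

**Case (b).** Let $\gamma=1-\beta$, $q=\lceil K2^\gamma\rceil$, and $J=\lfloor k/q\rfloor$. Since $F$ is bounded, we may assume $J\ge1$. For each $j\le J$, select $q$ maps greedily for

$$d\nu_j=u^{\alpha-1}(1-\lambda_ju)^{-\gamma}du,\qquad\lambda_j=1-2\cdot4^{-j}.$$

If $4^{-j}\le1-\lambda\le4^{-j+1}$, then, as in Lemma 7, the density of $\theta\lambda w(\lambda u)\,du$ with respect to $\nu_j$ lies in an interval $[b/q,b]$. By Lemma 2, the regret is $\mathcal O(\varepsilon)$ whenever $\lambda\le1-a$, where $a=4^{-J}$.

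If $\lambda>1-a$, consider the smaller compatible prior $\theta'=(1-a)/T$. Every map $v$, including $V$, satisfies $|\theta s_v-\theta's_v|\le1-\theta'/\theta\le a$. Also $|\theta-\theta'|\le a$.

Integrating the upper bound on $w$ shows that $F$ is Hölder continuous on $[0,1]$ with any exponent $\sigma\in(0,\min\{1,1+\alpha,1+\beta\})$. The regrets at $\theta$ and $\theta'$ therefore differ by $\mathcal O(a^\sigma)$. Thus $R_k(F)=\mathcal O(4^{-\sigma J})$.

**Case (c).** This is the classical approximation of a convex function by $k$ tangents (Rote, 1992), and we include the short argument. Let $H_\theta(A)=2\theta P(A)-U(A)$. Then

$$I_\theta(v)=1-\theta-F(\theta)+\max_{A\in\sigma(v)}H_\theta(A).$$

For each compatible $\theta$, choose $v_\theta\in\mathcal V$ and $A_\theta\in\sigma(v_\theta)$ that jointly maximize $H_\theta$ up to $\varepsilon$. Split $[0,2]$ into $k$ equal intervals, and group the priors by the interval containing $\theta+P(A_\theta)$. From each nonempty group, take one prior $\theta'$ and include $v_{\theta'}$ in $V$. For $\theta$ in the group of $\theta'$,

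$$H_\theta(A_\theta)-H_\theta(A_{\theta'})\le2(\theta-\theta')\big(P(A_\theta)-P(A_{\theta'})\big)+\varepsilon\le\frac2{k^2}+\varepsilon,$$

where we used $ab\le(a+b)^2/4$. The regret is thus at most $2/k^2+2\varepsilon$. ∎

## D Proof of Theorem 6 and the Lower Bounds in Theorem 5

A concatenation of $k$ linear maps into $\mathbb R^m$ is a linear map into $\mathbb R^{km}$. Hence Theorem 6(i) implies the lower bounds in Theorem 5. We use the cell model of Appendix A, with $d=mJ+1$. The first step is to show that a linear map of width $k$ can resolve at most $k$ cells in total.

**Lemma 8.** *In the cell model, for every $j$ and $\lambda\in(0,1]$,*

$$\sup_{v\in\mathcal V}I_{\lambda/2}(v)\ge I_{\lambda/2}(z)+\mu_jD_\lambda(u_j,h_j). \tag{9}$$

*For a linear map $V(x)=zb+W\xi$ into $\mathbb R^{km}$, let $r_{jl}=\mathbb E_U[\operatorname{sign}\xi_{jl}\mid W\xi]$ and $p_j=\frac1m\sum_l\mathbb E_Ur_{jl}^2$. Then*

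$$I_{\lambda/2}(V)\le I_{\lambda/2}(z)+\sum_{j,l}\frac{\mu_j}m\,\mathbb E_UD_\lambda(u_j,h_j|r_{jl}|),\qquad\sum_jp_j\le k. \tag{10}$$

*Proof.* Consider the linear map $(Lz+\xi_{j1},\xi_{j2},\dots,\xi_{jm})$. Rounding its first coordinate to the nearest multiple of $L$ recovers $z$ and $\xi_{j1}$ unless $|\xi_{j1}|\ge L/2$. Thus some function of this map, with values in the finite range of $e_j$, equals $e_j$ with probability tending to one as $L\to\infty$. The information in a finite-valued variable is continuous in its joint law with $y$. By Jensen's inequality, taking a function of a map cannot increase $I_\theta$. Eq. (9) now follows from Eq. (7).

The map $V$ is a function of $(z,W\xi)$. The posterior given this pair is $\lambda(u_j+h_jr_{jl})$ on $\{z=(j,l)\}$. The variable $r_{jl}$ is independent of $z$, and it is symmetrically distributed because $\xi\mapsto-\xi$ reverses its sign. This gives the first inequality in Eq. (10).

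Let $\Pi$ be the orthogonal projection onto the row space of $W$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $W\xi$. Then $(\xi_{jl},\xi'_{jl})$ is a standard Gaussian pair with correlation $\Pi_{jl,jl}\in[0,1]$. By Sheppard's formula,

$$\mathbb E_Ur_{jl}^2=\mathbb E[\operatorname{sign}\xi_{jl}\operatorname{sign}\xi'_{jl}]=\tfrac2\pi\arcsin\Pi_{jl,jl}\le\Pi_{jl,jl}.$$

Summing over $(j,l)$ and using $\operatorname{tr}\Pi\le km$ completes the proof. ∎

For a random map $V$, let $\bar p_j$ be the expectation of $p_j$. Then $\sum_j\bar p_j\le k$.

**Part (i), case (b).** Let $\gamma=1-\beta\in(0,2)$. For $j=1,\dots,J$, set

$$a_j=2^{-j-1},\qquad u_j=\lambda_j=1-a_j,\qquad h_j=a_j/2,\qquad\mu_j=\kappa\,a_j^{\gamma/2-2},$$

where $\kappa=a_J^{2-\gamma/2}/4$. Since $2-\gamma/2>1$, we have $\sum_j\mu_j\le\frac14\sum_ja_J/a_j\le\frac12$.

For $u\in[u_j-h_j,u_j+h_j]$, we have $\lambda_iu\ge15/32$ and

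$$a_i+\tfrac38a_j\le1-\lambda_iu\le a_i+\tfrac32a_j .$$

Hence $w(\lambda_iu)\asymp(a_i+a_j)^{-\gamma}$, with constants depending only on $F$. The quantity $D_\lambda(u,h)$ equals $\lambda^2h^2/2$ times a weighted average of $w$ over $[\lambda(u-h),\lambda(u+h)]$. It follows that

$$D_{\lambda_i}(u_j,h)\asymp h^2(a_i+a_j)^{-\gamma}\qquad(0\le h\le h_j).$$

Now $\mu_jh_j^2=\kappa a_j^{\gamma/2}/4$ and $(a_ia_j)^{\gamma/2}(a_i+a_j)^{-\gamma}\le2^{-\gamma|i-j|/2}$. Lemma 8 therefore gives constants $c_1,C_1>0$, depending only on $F$, such that

$$\mathbb E\,\mathrm{Reg}_{\lambda_i/2}(V)\ge\kappa\,a_i^{-\gamma/2}\Big(c_1-C_1\sum_j2^{-\gamma|i-j|/2}\,\bar p_j\Big).$$

Let $S=\sum_{n\in\mathbb Z}2^{-\gamma|n|/2}<\infty$. The inner sum, averaged over $i$, is at most $Sk/J$. Take $J=\lceil2C_1Sk/c_1\rceil=\mathcal O(k)$. For some $i$, the bracket is then at least $c_1/2$, and so

$$\mathbb E\,\mathrm{Reg}_{\lambda_i/2}(V)\ge\frac{c_1\kappa}2\ge\frac{c_1}2\,4^{-J-2}\ge ce^{-Ck}.$$

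**Part (i), case (c).** Set

$$J=4k,\qquad h_j=\frac1{4J},\qquad u_j=\frac12+\frac{2j-1}{4J},\qquad\mu_j=\frac1{2J},\qquad\lambda_j=\frac1{2u_j}\in\big(\tfrac12,1\big).$$

The intervals $[u_j-h_j,u_j+h_j]$ have disjoint interiors, and $u\mapsto F(\lambda_iu)$ is affine on either side of $u_i$. Thus $D_{\lambda_i}(u_j,h)=\lambda_ih\,\mathbf 1\{i=j\}$ for $0\le h\le h_j$. Choose $i$ with $\bar p_i\le k/J=\frac14$. Lemma 8 and the Cauchy–Schwarz inequality give

$$\mathbb E\,\mathrm{Reg}_{\lambda_i/2}(V)\ge\mu_i\lambda_ih_i\big(1-\sqrt{\bar p_i}\big)\ge\frac1{32J^2}=\frac1{512k^2}.$$

**Part (ii).** Run the algorithm on samples from the pair $(P,U)$ of part (i). Its output is a random linear map, so its expected regret is at least $r_k$ for some compatible $\theta$. Let $Q$ be the corresponding joint law. Take points $x^+$ and $x^-$ whose $z$-coordinates are $-1$ and $-2$, and put

$$Q^\epsilon=(1-\epsilon)Q+\epsilon\theta\,\delta_{(x^+,+1)}+\epsilon(1-\theta)\,\delta_{(x^-,-1)} .$$

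This law has prior $\theta$, and $A=\{x^+\}$ attains $U^\epsilon(A)/P^\epsilon(A)=\theta$. The law of the PU samples changes by at most $(n_{\mathrm P}+n_{\mathrm U})\epsilon$ in total variation. Since the regret is bounded, it remains to show that $I_\theta(v)$ changes by $o(1)$ as $\epsilon\to0$, uniformly over all maps $v$.

Given $\epsilon'>0$, choose affine functions $\ell_1,\dots,\ell_N$ with $|F-\max_n\ell_n|\le\epsilon'$ on $[0,1]$. Under any joint law,

$$\mathbb E\max_n\ell_n\big(p(y=+1\mid v(x))\big)=\max_{n(\cdot)}\ \mathbb E\,\ell_{n(v(x))}\big(\mathbf 1\{y=+1\}\big),$$

where the maximum on the right is over measurable rules $n(\cdot)$. Replacing $Q$ by $Q^\epsilon$ changes the right-hand side by at most $2\epsilon\max_n\|\ell_n\|_\infty$, whatever $v$ is. Since $\epsilon'$ is arbitrary, the uniform convergence follows. For sufficiently small $\epsilon$, the expected regret under $Q^\epsilon$ is at least $r_k/2$. ∎
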